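\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\X}{\mathfrak X}
\newcommand{\Y}{\mathfrak Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title[Operator learning for parabolic PDEs in high dimensions]{The complexity of structure-informed operator learning for parabolic equations in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how a neural operator for a backward parabolic Cauchy problem on $\R^n$ must grow with $n$. The final datum, potential, forcing term and drift range over full unit balls of $C^m_b$, with no low-dimensional structure. Under a lower curvature bound on the underlying diffusion, one-layer Fr\'echet networks with $(n/\eps)^{C\eps^{-\gamma}}$ neurons reach uniform accuracy $\eps$. At any fixed accuracy this is polynomial in the dimension, whereas a DeepONet needs more than $2^n$ sensors. We find the optimal $\gamma$: for the heat operator and large $n$, every architecture with a linear encoder needs $n^{\eps^{-\gamma}/C}$ coefficients. For a point value of the solution with Lipschitz inputs, $\gamma=1/2$ if the drift is fixed and $\gamma=1$ if it is an input. Further smoothness does not lower $\gamma$. If the diffusion matrix is an input, every linear encoder has exponential size.
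\end{abstract}
\maketitle

\section{Introduction}

In this paper we ask whether the solution map of a parabolic Cauchy problem can be represented by a neural operator of polynomial size in the space dimension $n$. \cite{BDG} proposed to learn this map with the Fr\'echet networks of \cite{FrechetNN}. These read basis coefficients of the input functions, while a DeepONet (\cite{ChenChen}, \cite{Lu}) reads their values at sensors. \cite{BDG} proved that the solution map is continuous, hence uniformly approximable on compact sets, and named high-dimensional problems as an application. Their argument does not bound the number of neurons, and their comparison with DeepONets is an experiment with $n=1$.

We show that the complexity at uniform accuracy $\eps$ is polynomial in $n$, with a degree of exact order $\eps^{-\gamma}$, and we compute $\gamma$ (Theorem \ref{thm:main}). One hidden layer attains this order, and no processing behind a linear encoder improves it. For the heat operator the neurons read Hermite coefficients. With sensors the complexity is exponential. \cite{BDG} also suggest taking the diffusion matrix as an input, and there we prove that every linear encoder needs exponential size. An unexpected feature is that $\gamma$ is the same for Lipschitz inputs as for inputs with any larger number of bounded derivatives.

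Two lines of work are close to this question. The first concerns a single solution. \cite{Grohs} and \cite{JSW} obtain networks of size polynomial in $n$ and $1/\eps$ for Kolmogorov equations whose data are themselves approximable by small networks. Our lower bounds exclude such a joint polynomial estimate for the operator on a full ball. The second concerns operators. Classes defined by finite smoothness of the operator suffer from a curse of parametric complexity (\cite{LS}). Holomorphic operators inherit algebraic rates from the input set (\cite{HSZ}, \cite{LiZhang}). On a ball of smoothness $m$, however, the inherited rate is at most $m/n$, which gives sizes exponential in $n$. \cite{Cao} study Barron regularity of elliptic solution operators on parametrised families of coefficients, and \cite{Shukla} report numerical gains from replacing sensors by linear functionals. The worst case complexity of Feynman--Kac integration from function values is studied in \cite{PWW} and \cite{KwasLi}. We know of no earlier bound that is polynomial in $n$ and uniform over all bounded potentials or drifts.

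Our main tool is a low-rank approximation that holds for every measure with a logarithmic Sobolev inequality. For Gaussian measures its role is played by truncation of the Hermite expansion, a standard device in learning theory (\cite{KOS}; see \cite{Hsu} for Lipschitz functions on a cube). \cite{Milman} relates spectral estimates to contractions and hypercontractivity, and our use of hypercontractivity is modelled on the mixing time bounds of \cite{DSC}. To reach the optimal $\gamma$ we write the error as a product of a primal and a dual error, as in \cite{BM}. The lower bounds combine the random field of the spherical spin glass (\cite{CS}) with the volume argument behind the inequality of \cite{Carl}.

Two limitations should be kept in mind. We count neurons, and do not estimate the cost of training or of evaluating the linear functionals. Also, the error is uniform over the inputs, as in the universal approximation theorem. This is the notion needed when one optimises over the inputs of a surrogate. For a point value, in mean square over a fixed input distribution, Monte Carlo sampling of the Feynman--Kac formula already avoids the curse of dimensionality.

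Section \ref{sect:setup} introduces the networks and the Cauchy problem and states the results. Section \ref{sect:upper} proves the upper bounds, and Section \ref{sect:lower} the lower bounds.

\section{Fr\'echet networks and the solution map}\label{sect:setup}

\subsection{Networks and linear encoders}
Let $\X,\Y$ be real Banach spaces. A Fr\'echet neuron is a map $\xi\mapsto\ell(\sigma(A\xi+\beta))$ with $\ell\in\X'$, $A\in\mathcal L(\X)$ and $\beta\in\X$. As in the numerical study of \cite{BDG}, we take $\sigma(\xi)=\widetilde\sigma(\psi(\xi))z$ with nonzero $\psi\in\X'$ and $z\in\X$. We assume that on some open interval $\widetilde\sigma$ is smooth and not a polynomial. Their choice $\widetilde\sigma(y)=\max\{0,1-e^{-y}\}$ qualifies. Since $\psi\circ A$ ranges over $\X'$, a one-layer network with $M$ neurons has the form
\[
\mathcal N(\xi)=\sum_{j=1}^M\widetilde\sigma(\ell_j(\xi)+\beta_j)\,\mu_j,\qquad \ell_j\in\X',\ \beta_j\in\R,\ \mu_j\in\Y .
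\]
Expanding the $\mu_j$ in linearly independent output vectors at most squares $M$, which does not affect our statements.

A product of $r$ functionals can be approximated arbitrarily well by $2^r$ neurons (\cite{LTR}). Indeed, if $y$ is a point of the interval above with $\widetilde\sigma^{(r)}(y)\ne0$, then uniformly on bounded sets
\begin{equation}\label{eq:product}
\ell_1(\xi)\cdots\ell_r(\xi)=\lim_{s\to0}\frac1{s^r\widetilde\sigma^{(r)}(y)}\sum_{J\subset\{1,\dots,r\}}(-1)^{r-\abs J}\,\widetilde\sigma\Big(y+s\sum_{j\in J}\ell_j(\xi)\Big).
\end{equation}

For $\mathcal K\subset\X$ and $F:\mathcal K\to\Y$, we compare three ways of approximating $F$ within $\eps$, uniformly on $\mathcal K$.
\begin{itemize}
\item $M_{\rm net}$ is the least number of neurons of a one-layer network that does so.
\item $M_{\rm lin}$ is the least $M$ for which some $\Phi\circ\Lambda$ does so, where $\Lambda:\X\to\R^M$ is continuous and linear and $\Phi:\R^M\to\Y$ is arbitrary.
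\item $M_{\rm pt}$ is defined like $M_{\rm lin}$, with $\Lambda$ consisting of point evaluations.
\end{itemize}
Clearly $M_{\rm lin}\le M_{\rm net}$. A deep neuron with the activation $\sigma$ also depends on $\xi$ through a single functional, so $M_{\rm lin}$ bounds from below the number of neurons at any depth. The number of sensors of a DeepONet is at least $M_{\rm pt}$.

\subsection{The parabolic Cauchy problem}
Consider
\begin{equation}\label{eq:cauchy}
\begin{cases}
\partial_tu+L_0u+b\cdot\nabla u+cu=f,&\text{in }\R^n\times[0,1),\\
u(\cdot,1)=\phi,&\text{in }\R^n,
\end{cases}
\qquad L_0=\frac12\sum_{i,j=1}^na_{ij}(x)\partial^2_{ij}+b_0(x)\cdot\nabla .
\end{equation}
The operator $L_0$ is fixed, and the time-independent functions $\xi=(\phi,c,f,b)$ are the inputs. For $m\in\N_0$ we equip $C^m_b$ with the norm
\[
\norm v_m=\max_{0\le j\le m}\ \sup_{x\in\R^n,\ \abs e=1}\abs{\partial_e^jv(x)},
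\]
using the Euclidean norm for vectors and the operator norm for matrices. We also write $\norm\cdot_1$ for the corresponding norm of bounded Lipschitz functions. Let $\X$ be the product of the four spaces $C^m_b$, and put
\[
\mathcal K^1=\{\xi:\norm\phi_m,\norm c_m,\norm f_m,\norm b_m\le1\},\qquad\mathcal K^0=\{\xi\in\mathcal K^1:b=0\}.
\]
Given a probability measure $\nu_0$, the solution map is
\[
F(\xi)=u(\cdot,0)\in\Y=L^2(\nu_0).
\]
If $\nu_0$ is a Dirac mass, this is a point value of the solution.

We say that a probability measure $\nu$ satisfies $LS(\kappa)$ if $\operatorname{Ent}_\nu(g^2)\le2\kappa\int\abs{\nabla g}^2d\nu$ for smooth bounded Lipschitz $g$. This implies the Poincar\'e inequality with constant $\kappa$. Let $\Gamma(g,h)=\frac12a\nabla g\cdot\nabla h$ and $\Gamma_2(g)=\frac12L_0\Gamma(g,g)-\Gamma(g,L_0g)$.

\begin{assumption}\label{ass}
For some $\kappa\ge1$:
\begin{enumerate}
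\item[(i)] $a$ and $b_0$ are smooth, and $\kappa^{-1}I\le a\le\kappa I$;
\item[(ii)] $\Gamma_2(g)\ge-\kappa\,\Gamma(g,g)$ for all smooth $g$;
\item[(iii)] $\nu_0$ is a Dirac mass, or it has a lower semicontinuous density and satisfies $LS(\kappa)$;
\item[(iv)] in the case of $\mathcal K^1$ with $m\ge1$ only, $a$ is constant and $b_0$ is $\kappa$-Lipschitz.
\end{enumerate}
\end{assumption}

Condition (ii) is the Bakry--\'Emery curvature bound. It holds with a constant independent of $n$ if $a$ is constant and $b_0$ is Lipschitz, whatever the size of $b_0$. It is also invariant under changes of coordinates. Condition (iii) holds for $N(0,I)$ and for the uniform law on $(0,1)^n$. Until the end of Section \ref{sect:upper}, $C$ denotes constants that depend only on $\kappa$.

Let $X$ be the diffusion generated by $L_0$ with initial law $\nu_0$, let $P_t$ be its semigroup, and let $\nu_t$ be the law of $X_t$. We use the following consequences of (i) and (ii), see \cite[Sect.~2.3]{Wang}. The diffusion does not explode, and for $0<t\le1$
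\begin{gather}
\abs{\nabla P_tg}\le CP_t\abs{\nabla g},\qquad P_t(x,\cdot)\text{ satisfies }LS(Ct),\label{eq:BE}\\
(P_tg(x))^2\le e^{C\abs{x-y}^2/t}\,P_t(g^2)(y).\notag
\end{gather}
The last inequality bounds the second moment of the density of $P_t(x,\cdot)$ with respect to $P_t(y,\cdot)$. Hence, for bounded measurable $g$,
\begin{equation}\label{eq:smooth}
\abs{P_tg(x)-P_tg(y)}^2\le\big(e^{C\abs{x-y}^2/t}-1\big)P_t(g^2)(y),\qquad\abs{\nabla P_tg}^2\le Ct^{-1}P_t(g^2).
\end{equation}
Under (iv) we have $\partial_eP_tg=P_t\partial_eg+\int_0^tP_{t-s}(\partial_eb_0\cdot\nabla P_sg)\,ds$. Applying \eqref{eq:smooth} and \eqref{eq:BE} gives
\begin{equation}\label{eq:hessian}
\norm{\nabla\partial_eP_tg}_\infty\le Ct^{-1/2}\norm g_1,\qquad\abs e=1 .
\end{equation}
We take $u$ to be the mild solution
\begin{equation}\label{eq:mild}
u(t)=P_{1-t}\phi+\int_t^1P_{s-t}\big(Bu(s)-f\big)\,ds,\qquad B=b\cdot\nabla+c,
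\end{equation}
with $u$ and $\sqrt{1-t}\,\nabla u$ bounded. It exists and is unique by \eqref{eq:smooth}, and it is given by the Feynman--Kac formula for the diffusion with drift $b_0+b$.

\subsection{The main results}
Define $\gamma$ by the following table.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
&$m=0$&$m\ge1$\\
\hline
$\mathcal K^0$, $\nu_0$ a Dirac mass&$1$&$1/2$\\
$\mathcal K^0$, $\nu_0$ with a density&$1$&$2/3$\\
$\mathcal K^1$, either kind of $\nu_0$&$2$&$1$\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass}, for all $n\ge1$ and $0<\eps\le1/2$,
\[
M_{\rm net}\le(n/\eps)^{C\eps^{-\gamma}} .
\]
\item[(ii)] Let $L_0=\frac12\Delta$, and let $\nu_0=\delta_0$ or $\nu_0=N(0,I)$. There are absolute constants $c_0,\eps_0>0$ such that, for $0<\eps\le\eps_0$ and $n\ge n_0(\eps,m)$,
\[
M_{\rm lin}\ge n^{c_0\eps^{-\gamma}} .
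\]
In the first row of the table this holds even if $\phi=1$ and $f=0$ are fixed.
\end{enumerate}
\end{theorem}

The next result shows where the curse of dimensionality does occur.

\begin{theorem}\label{thm:curse}
Let $\nu_0=\delta_0$. For every $m\in\N_0$ there is $\eps_m>0$ such that the following holds for $\eps\le\eps_m$.
\begin{enumerate}
\item[(i)] Let $L_0=\frac12\Delta$, $\phi=1$, $f=0$ and $b=0$. The map $c\mapsto u(0,0)$ on $\{\norm c_m\le1\}$ has $M_{\rm pt}>2^n$.
\item[(ii)] Let $\phi(x)=\cos x_n$, and let $b_0,b,c,f$ vanish. The map $a\mapsto u(0,0)$ on the diagonal matrix fields with $\norm{a-I}_m\le1/2$ has $M_{\rm lin}\ge e^{c_1n}$ for large $n$, where $c_1>0$ is absolute.
\end{enumerate}
\end{theorem}

The proof also yields an encoder for semilinear equations, including Hamilton--Jacobi--Bellman equations with a bounded controlled drift.

\begin{corollary}\label{cor:HJB}
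Add to the left side of \eqref{eq:cauchy} a fixed measurable term $H(x,u,\nabla u)$ that is $\kappa$-Lipschitz in its last two arguments and satisfies $\abs{H(x,0,0)}\le\kappa$. Let $m=0$. Under Assumption \ref{ass}, the solution map on $\mathcal K^1$ has $M_{\rm lin}\le(n/\eps)^{C\eps^{-2}}$ for $\eps\le1/2$, with an encoder that does not depend on $H$. For $H=\abs{\nabla u}$, the lower bound of Theorem \ref{thm:main}(ii) holds with $\gamma=2$ even if $\phi$ is the only input.
\end{corollary}

\section{A complexity analysis of the nonlinear operator maps}\label{sect:upper}

We first show that the transition operators are close to operators of polynomial rank. We then insert these approximations into the perturbation series of \eqref{eq:mild}.

\subsection{Low-rank approximation}
A partition of $\R^d$ into small cubes resolves Lipschitz functions, but exponentially many cubes are needed to carry the measure. The next proposition uses hypercontractivity to replace their number by a power of its logarithm.

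\begin{proposition}\label{prop:rank}
Let $\nu$ be a probability measure on $\R^d$ that has a lower semicontinuous density and satisfies $LS(\kappa)$, and let $k\in\N$. Let $\mathcal Q$ be a grid of cubes of diameter $k^{-1/2}$, and let $E$ be the conditional expectation given $\mathcal Q$. There is an operator $S$ on $L^2(\nu)$ of rank at most $(2dk)^{Ck}$ such that, for bounded Lipschitz $g$,
\begin{equation}\label{eq:jackson}
\norm{g-Sg}_{L^2(\nu)}\le\norm{g-Eg}_{L^2(\nu)}+k^{-1/2}\big(\norm{\nabla g}_{L^2(\nu)}+\norm g_{L^2(\nu)}\big)\le3k^{-1/2}\norm g_1 .
\end{equation}
\end{proposition}

\begin{proof}
The density is locally bounded below on an open set of full measure, so the form $\int\abs{\nabla g}^2d\nu$ is closable. Let $D$ be the associated nonnegative self-adjoint operator, and let $\Pi$ be its spectral projection on $[0,k]$. Then $\norm{g-\Pi g}_{L^2}\le k^{-1/2}\norm{\nabla g}_{L^2}$.

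By the theorem of \cite{Gross}, $e^{-sD}$ is a contraction from $L^{1+\eta}$ to $L^2$ when $e^{-2s/\kappa}=\eta$. Take $\eta=(2dk)^{-2}$. For $Q\in\mathcal Q$,
\[
\norm{\Pi1_Q}_{L^2}^2\le e^{2ks}\norm{e^{-sD}1_Q}^2_{L^2}\le\eta^{-\kappa k}\nu(Q)^{2-2\eta}.
\]
Summing over the cubes of positive measure and using Jensen's inequality, we bound the Hilbert--Schmidt norm:
\[
\norm{E\Pi}_{HS}^2=\sum_Q\frac{\norm{\Pi1_Q}_{L^2}^2}{\nu(Q)}\le\eta^{-\kappa k}\sum_Q\nu(Q)^{1-2\eta}\le\eta^{-\kappa k}Z^{4\eta},\qquad Z=\sum_Q\nu(Q)^{1/2}.
\]

Let $\bar x$ be the mean of $\nu$ and put $r(x)=\sum_i\abs{x_i-\bar x_i}$. This function is $\sqrt d$-Lipschitz, and its mean is at most $d\sqrt\kappa$ by the Poincar\'e inequality. Herbst's bound \cite[Sect.~5.4]{BGL} gives $\int e^r\,d\nu\le e^{d\sqrt\kappa+\kappa d/2}$. The cubes have side $(dk)^{-1/2}$, so the Cauchy--Schwarz inequality yields
\[
Z^2\le\int e^r\,d\nu\ \sum_Qe^{-\inf_Qr}\le(Cdk)^d .
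\]
Thus $Z^{4\eta}\le C$ and $\norm{E\Pi}_{HS}^2\le C(2dk)^{2\kappa k}$.

Let $S$ be the part of $E\Pi$ with singular values above $k^{-1/2}$. Its rank is at most $k\norm{E\Pi}_{HS}^2$. The identity $g-Sg=(g-Eg)+E(g-\Pi g)+(E\Pi-S)g$ gives \eqref{eq:jackson}.
\end{proof}

We check that the proposition applies to the laws of $X$. Suppose $\nu(dz)$ satisfies $LS(\kappa')$, and let $x$ denote the last $n$ coordinates of $z$. For a function $g(z,y)$ put $\bar g(z)^2=\int g(z,y)^2P_t(x,dy)$. By \eqref{eq:BE} and the Cauchy--Schwarz inequality,
\[
\abs{\nabla\bar g(z)}^2\le C\int\abs{\nabla g(z,y)}^2P_t(x,dy).
\]
The entropy of $g^2$ under $\nu(dz)P_t(x,dy)$ is $\operatorname{Ent}_\nu(\bar g^2)$ plus the mean conditional entropy given $z$. So this measure satisfies $LS(C(1+\kappa'))$. Consequently $\nu_t$ satisfies $LS(C)$, and the law of $(X_{s_1},\dots,X_{s_j})$ satisfies $LS(C^j)$. For distinct positive times these laws have lower semicontinuous densities, because the transition densities are continuous.

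\begin{proposition}\label{prop:semigroup}
Let $0\le s<s+\tau\le1$ and $k\in\N$. The contraction $P_\tau:L^2(\nu_{s+\tau})\to L^2(\nu_s)$ is the sum of an operator of rank at most $(2nk)^{Ck}$ and an operator of norm at most $C(1+k\tau)^{-2}$.
\end{proposition}

\begin{proof}
The claim is trivial if $k\tau\le1$ or if $\nu_s$ is a Dirac mass. Otherwise, write $P_\tau$ as a product of four operators $P_{\tau/4}$. For each factor take the operator $S$ of Proposition \ref{prop:rank} on its target space. The first inequality in \eqref{eq:smooth}, applied within each cube, gives $\norm{(I-E)P_{\tau/4}}\le C(k\tau)^{-1/2}$. The second inequality and \eqref{eq:jackson} then give $\norm{(I-S)P_{\tau/4}}\le C(k\tau)^{-1/2}$. The product of these four remainders has norm at most $C(k\tau)^{-2}$. It differs from $P_\tau$ by an operator whose rank is at most the sum of the four ranks.
\end{proof}

\subsection{The multilinear terms}
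Let $B_j(t)=b_j(\cdot,t)\cdot\nabla+c_j(\cdot,t)$. Measurable dependence on time is allowed here, for use in Corollary \ref{cor:HJB}. For $0=t_0<t_1<\dots<t_q<t_{q+1}=1$ put $\tau_j=t_{j+1}-t_j$, and define
\[
U_q(B_1,\dots,B_q,\phi)=\int P_{\tau_0}B_1(t_1)P_{\tau_1}\cdots B_q(t_q)P_{\tau_q}\phi\ dt_1\cdots dt_q,\qquad U_0(\phi)=P_1\phi .
\]
Iterating \eqref{eq:mild}, with $f$ regarded as a multiplication operator, gives
\begin{equation}\label{eq:dyson}
F(\xi)=\sum_{q\ge0}U_q(B,\dots,B,\phi)-\sum_{q\ge1}U_q(B,\dots,B,f,1).
\end{equation}

We encode the cases of the table by three numbers. Let $\alpha=0$ for $\mathcal K^0$ and $\alpha=1/2$ for $\mathcal K^1$. Let $\theta=\min\{m,1\}$. Let $\theta'=\theta$ in the first row, and $\theta'=0$ in the other two. Then
\begin{equation}\label{eq:gamma}
1/\gamma=1-\alpha+\theta/2+\theta'/2\le2 .
\end{equation}
We call the arguments of $U_q$ admissible if $\phi$, $c_j(\cdot,t)$ and $b_j(\cdot,t)$ have $\norm\cdot_m\le1$, with all $b_j=0$ when $\alpha=0$.

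\begin{proposition}\label{prop:multi}
Let $q\in\N_0$ and $k\in\N$. There is a sum $\widetilde U_q$ of at most $(2n(q+1)k)^{C(q+1)k}$ terms of the form $\ell_1(B_1)\cdots\ell_q(B_q)\ell_{q+1}(\phi)\,\mu$ such that, for all admissible arguments,
\[
\norm{U_q-\widetilde U_q}_{L^2(\nu_0)}\le\frac{C^{q+1}}{\sqrt{q!}}\,k^{-1/\gamma}.
\]
Here $\mu\in L^2(\nu_0)$, and the $\ell_j$ are linear functionals, continuous for the supremum norm of the coefficients.
\end{proposition}

\begin{proof}
For $q=0$ this follows from Proposition \ref{prop:semigroup}. Let $q\ge1$.

\emph{Step 1: the time integrals.} By \eqref{eq:smooth}, the integrand of $U_q$ is bounded by $C^qw$, where $w=\prod_{j=1}^q\tau_j^{-\alpha}$. If one gap $\tau_j=\tau$ is fixed, the integral of $w$ over the other variables is a Dirichlet integral, and is at most $C^q\tau^{-\alpha}(1-\tau)^{-\alpha}/\sqrt{q!}$. Hence, for $y\ge1$,
\begin{equation}\label{eq:time}
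\int w\,dt\le\frac{C^q}{\sqrt{q!}},\qquad\int w\sum_{j=0}^q(1+y\tau_j)^{-2}\,dt\le\frac{C^q}{\sqrt{q!}}\,y^{\alpha-1}.
\end{equation}

Divide $[0,1]$ into cells of length $h=k^{-4}$. Call a box $\prod_{j=1}^q[s_j,s_j+h]$ of cells separated if $s_1\ge h$ and $s_{j+1}\ge s_j+2h$ for $1\le j\le q$, where $s_{q+1}=1$. Outside the separated boxes some gap is at most $2h$. By \eqref{eq:time} with $y=1/h$, this region contributes at most $C^qk^{-2}/\sqrt{q!}$, and we discard it.

\emph{Step 2: factorisation on a box.} Fix a separated box. Put $r_0=0$ and $r_j=(s_j+h+s_{j+1})/2$ for $j\ge1$, and let $\delta_j=s_{j+1}-r_j$. On the box, $\delta_j\le\tau_j\le6\delta_j$. The integral over the box equals
\[
h^q\,P^{(0)}\mathcal B_1P^{(1)}\cdots\mathcal B_qP^{(q)}\phi,
\]
where
\begin{align*}
P^{(j)}&=P_{\delta_j}:L^2(\nu_{s_{j+1}})\to L^2(\nu_{r_j}),\\
\mathcal B_j&=\frac1h\int_{s_j}^{s_j+h}P_{t-s_j}B_j(t)P_{r_j-t}\,dt:L^2(\nu_{r_j})\to L^2(\nu_{s_j}).
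\end{align*}
The operator $\mathcal B_j$ is linear in $B_j$. Since $r_j-t\ge\delta_j$, its norm is at most $C\delta_j^{-\alpha}$ by \eqref{eq:smooth}. If $m\ge1$, the same bound holds in the norm $\norm\cdot_1$, by \eqref{eq:BE} and, when $\alpha=1/2$, by \eqref{eq:hessian}.

\emph{Step 3: primal and dual spaces.} Let $\varphi\in L^2(\nu_0)$ have norm one. For $0\le j\le q$ define
\[
v_j=\mathcal B_{j+1}P^{(j+1)}\cdots\mathcal B_qP^{(q)}\phi,\qquad\rho_j=\big(P^{(0)}\mathcal B_1\cdots P^{(j-1)}\mathcal B_j\big)^*\varphi,
\]
so that $v_q=\phi$ and $\rho_0=\varphi$. We claim that there are orthogonal projections $\Pi_j,\Pi_j'$ of rank at most $(2nqk)^{Ck}$, independent of the arguments and of $\varphi$, such that
\begin{equation}\label{eq:primaldual}
\norm{(I-\Pi_j)v_j}_{L^2}\le C^qk^{-\theta/2}\prod_{l>j}\delta_l^{-\alpha},\qquad\norm{(I-\Pi'_j)\rho_j}_{L^2}\le C^qk^{-\theta'/2}\prod_{1\le l\le j}\delta_l^{-\alpha}.
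\end{equation}
Take $\Pi_j=0$ if $\theta=0$, and $\Pi'_j=0$ if $\theta'=0$. If $\theta=1$, Step 2 bounds $\norm{v_j}_1$, and we project on the range of the operator $S$ for $\nu_{s_{j+1}}$.

If $\theta'=1$, then $\nu_0$ is a Dirac mass and $\alpha=0$. We may take $\varphi=1$ and $\Pi_0'=I$. For $j\ge1$ the Markov property gives
\[
\rho_j(X_{r_j})=\EE[Y\mid X_{r_j}],\qquad Y=\prod_{l=1}^j\frac1h\int_{s_l}^{s_l+h}c_l(X_t,t)\,dt .
\]
Put $\bar c_l=h^{-1}\int_{s_l}^{s_l+h}P_{t-s_l}c_l(\cdot,t)\,dt$ and $\bar Y=\prod_{l\le j}\bar c_l(X_{s_l})$. The Poincar\'e inequality from \eqref{eq:BE} gives $\norm{Y-\bar Y}_{L^2}\le Cj\sqrt h$. Moreover, $\bar Y$ is a function of $(X_{s_1},\dots,X_{s_j})$ with $\norm\cdot_1\le Cj$, and the law of this vector satisfies $LS(C^j)$. We rescale the vector so that $LS(1)$ holds, and apply Proposition \ref{prop:rank} with $d=nj$. It follows that $Y$ lies within $C^jk^{-1/2}$ of a fixed space of dimension at most $(2njk)^{Ck}$. The conditional expectations of its elements given $X_{r_j}$ form the range of $\Pi'_j$. This proves \eqref{eq:primaldual}.

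\emph{Step 4: the approximation.} Let $\widetilde R_j$ be the remainder of $P^{(j)}$ in Proposition \ref{prop:semigroup}, and put
\[
R_j=(I-\Pi_j')\widetilde R_j(I-\Pi_j),\qquad A_j=P^{(j)}-R_j .
\]
Then $A_j$ has norm at most $C$ and rank at most $(2nqk)^{Ck}$. On the box we use the approximation
\[
h^q\,A_0\mathcal B_1A_1\cdots\mathcal B_qA_q\phi .
\]
Writing each $A_j$ as a sum of rank-one operators expands this into terms of the required form. There are at most $k^{4q}$ boxes, so the number of terms is as stated.

To estimate the error, pair it with $\varphi$, substitute $A_j=P^{(j)}-R_j$, and group the terms by the first and the last position of a factor $R$. The error is $h^q$ times
\[
-\sum_j\langle\rho_j,R_jv_j\rangle+\sum_{i<j}\big\langle\rho_i,\ R_i\mathcal B_{i+1}A_{i+1}\cdots A_{j-1}\mathcal B_jR_jv_j\big\rangle .
\]
In each term the first $R$ meets an exact dual vector and the last $R$ meets an exact primal vector. So both estimates in \eqref{eq:primaldual} apply, and the factors in between only need their $L^2$ bounds. The error on the box is therefore at most
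\[
C^qh^q\,k^{-(\theta+\theta')/2}\prod_{l=1}^q\delta_l^{-\alpha}\ \sum_{j=0}^q(1+k\delta_j)^{-2}.
\]
We sum over the boxes, using $\delta_j\le\tau_j\le6\delta_j$ and \eqref{eq:time} with $y=k$. By \eqref{eq:gamma} this gives the claim.
\end{proof}

\subsection{Construction of the networks}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Fix $k\in\N$. By \eqref{eq:time}, the terms of \eqref{eq:dyson} with $q>k$ contribute at most $Ck^{-2}$. For $q\le k$ apply Proposition \ref{prop:multi} with $k_q=\lceil k/(q+1)\rceil$ in place of $k$. The total error is at most
\[
Ck^{-2}+k^{-1/\gamma}\sum_{q\ge0}\frac{C^{q+1}(q+1)^2}{\sqrt{q!}}\le Ck^{-1/\gamma}.
\]
Since $(q+1)k_q\le3k$, the approximation has at most $(2nk)^{Ck}$ terms. Each is a vector of $\Y$ times a product of at most $k+1$ elements of $\X'$. By \eqref{eq:product}, it can be replaced by at most $2^{k+1}$ neurons with arbitrarily small error. It remains to take $k=\lceil C\eps^{-\gamma}\rceil$.
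\end{proof}

\begin{proof}[Proof of the upper bound in Corollary \ref{cor:HJB}]
Let $\Lambda$ collect all the functionals that occur in the $\widetilde U_q$, $q\le k$, of the last proof. Those acting on operators are applied both to $B$ and to $f$, and the others to $\phi$. Let $\xi,\xi'\in\mathcal K^1$ satisfy $\Lambda\xi=\Lambda\xi'$, and let $u,u'$ be the mild solutions.

Since $H$ is Lipschitz, there are first-order operators $\widehat B,\widetilde B$ with measurable time-dependent coefficients bounded by $C$ such that
\begin{align*}
(\partial_t+L_0+\widehat B)u&=f-H(\cdot,0,0),\\
(\partial_t+L_0+\widetilde B)(u'-u)&=f'-f-(B'-B)u .
\end{align*}
Iterating both equations expresses $(u'-u)(\cdot,0)$ as a series with $2q+1$ terms $\pm U_q$ for each $q$. Every term has one of $B'-B$, $f'-f$ and $\phi'-\phi$ among its arguments, so its approximation $\widetilde U_q$ vanishes for $q\le k$. By multilinearity, the larger bounds on the coefficients cost a factor $C^q$. As above, we obtain $\norm{F(\xi')-F(\xi)}_\Y\le Ck^{-1/2}$. Let $\Phi$ return the value of $F$ at any input with the given encoding, and take $k=\lceil C\eps^{-2}\rceil$.
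\end{proof}

\begin{remark}
In the setting of Theorem \ref{thm:main}(ii) the construction is explicit. Each $\nu_t$ is Gaussian, and the singular functions of $P_\tau$ are its Hermite polynomials. Conditional expectations of Gaussian polynomials do not raise the degree. One can therefore take $A_j$ to be $P^{(j)}$ restricted to polynomials of degree at most $k$, and zero on their orthogonal complement. The neurons then read weighted time averages of the Hermite coefficients of the inputs of order at most $2k$.
\end{remark}

\section{A case study: lower bounds for the heat operator}\label{sect:lower}

Let $W$ be an $n$-dimensional Brownian motion and let $\mathsf N_t=N(0,tI)$. In the first two subsections $k$ and $m$ are fixed and $n\to\infty$. The symbols $O$ and $o$ may depend on $k$ and $m$, while $\gtrsim$ hides absolute constants.

\subsection{Random inputs}
We need many inputs that oscillate rapidly along Brownian paths although their directional derivatives are small. Let $\Xi\in(\R^n)^{\otimes k}$ have independent standard Gaussian entries, independent of $W$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1/4]$ and equals one on $[1/2,\infty)$. With $\hat x=x/\abs x$, define
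\[
G(x)=\chi(\abs x^2/n)\,\langle\Xi,\hat x^{\otimes k}\rangle .
\]
This Gaussian field has covariance $\Sigma(x,y)=\chi(\abs x^2/n)\chi(\abs y^2/n)\langle\hat x,\hat y\rangle^k$. The vector $\nabla G(x)$ has covariance
\[
\chi^2k\abs x^{-2}(I-\hat x\hat x^*)+4(\chi')^2\abs x^2n^{-2}\hat x\hat x^*,
\]
whose eigenvalues are $O(1/n)$. Hence, in mean square and uniformly in $x$,
\begin{equation}\label{eq:grad}
\abs{\nabla G(x)}^2=\chi(\abs x^2/n)^2\,\frac{kn}{\abs x^2}+o(1),
\end{equation}
and the main term is at most $4k$. Fix a smooth $\omega:[0,\infty)\to[0,1]$ that equals one on $[0,5]$ and vanishes on $[6,\infty)$. Put
\[
\lambda=\tfrac13k^{-\theta/2},\qquad V=\sin(\lambda G),\qquad\zeta=\omega(\abs{\nabla G}^2/k),\qquad b_\Xi=\frac{\zeta\,\nabla G}{3\sqrt k}.
\]
By \eqref{eq:grad}, $\mathbb P(\zeta(x)\ne1)\to0$ uniformly in $x$.

We claim that, with probability tending to one,
\begin{equation}\label{eq:ball}
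\norm{\zeta V}_m\le1\quad\text{and}\quad\norm{b_\Xi}_m\le1 .
\end{equation}
A union bound over $1/(2k)$-nets of the unit sphere shows that, with probability tending to one, the norm of $\Xi$ as a $k$-linear form is $O(\sqrt n)$. The derivatives of $y\mapsto G(\sqrt n\,y)$ up to order $m+1$ then have multilinear norms $O(\sqrt n)$. So the $j$th derivative of $G$ has norm $O(n^{(1-j)/2})$, uniformly on $\R^n$. Thus $\nabla G=O(1)$, while the derivatives of $\nabla G$ and of $\zeta$ of orders $1,\dots,m$ are $o(1)$.

On the support of $\zeta$ we have $\abs{\nabla G}\le\sqrt{6k}$. This gives the claim for $b_\Xi$. For $1\le j\le m$ it also gives
\[
\abs{\partial_e^j(\zeta V)}\le\zeta\abs{\lambda\partial_eG}^j+o(1)\le\sqrt6/3+o(1),
\]
which completes the proof of \eqref{eq:ball}. This is the reason why smoothness beyond $m=1$ does not help.

\begin{proposition}\label{prop:kernel}
For each $n$, let $\mu$ be a rotation invariant probability measure on $\R^n$, and let $\abs\cdot_*$ be a seminorm on $L^2(\mu)$ with $\abs v_*\le2\norm v_{L^2(\mu)}$. Suppose that $\liminf_n\EE\abs V_*^2\ge\delta^2$, where $\delta>0$. Then, for large $n$, any $M\le n^{k/3}$ continuous linear functionals on $C^m_b$ have a common zero $v$ with $\norm v_m\le1$ and $\abs v_*\ge\delta/24$.
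\end{proposition}

\begin{proof}
Call $\Xi$ good if \eqref{eq:ball} holds, $\abs V_*\ge\delta/2$ and $\abs{V-\zeta V}_*\le\delta/16$. We have $\abs V_*\le2$ and $\EE\norm{1-\zeta}^2_{L^2(\mu)}\to0$. So $\Xi$ is good with probability at least $\delta^2/8$ for large $n$.

The squared norm of the linear map $\Xi\mapsto G\in L^2(\mu)$ is at most $\norm\Sigma_{L^2(\mu\otimes\mu)}$. This is at most $(2k/n)^{k/2}$, because a coordinate of a uniform unit vector has $2k$th moment at most $(2k/n)^k$. For $\norm\rho_{L^2(\mu)}\le2$, the function $\Xi\mapsto\langle\rho,V\rangle$ is therefore odd and $O(n^{-k/4})$-Lipschitz. Gaussian concentration gives
\[
\mathbb P\big(\langle\rho,V\rangle>\delta/8\big)\le\exp(-c'n^{k/2}),\qquad c'=c'(k,\delta)>0 .
\]

We choose good tensors $\Xi_1,\Xi_2,\dots$ one after another. For each, the Hahn--Banach theorem gives $\rho_i$ with $\abs{\langle\rho_i,\cdot\rangle}\le\abs\cdot_*$ and $\langle\rho_i,V_i\rangle=\abs{V_i}_*$. We require $\langle\rho_i,V_j\rangle\le\delta/8$ for all $i<j$. By a union bound, the process yields at least $(\delta^2/8)\exp(c'n^{k/2})$ tensors. The functions $v_i=\zeta_iV_i$ lie in the unit ball $\mathcal U$ of $C_b^m$, and $\abs{v_i-v_j}_*\ge\delta/4$ for $i\ne j$.

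Let $\Lambda$ be the vector of the $M$ functionals, and put $\eta=\delta/16$. The set $\Lambda\mathcal U\subset\R^M$ is bounded, convex and symmetric. By comparing volumes in its span, among more than $(1+2/\eta)^M$ of its points there are two whose difference lies in $\eta\Lambda\mathcal U$. For large $n$ we thus find $i\ne j$ and $w\in\mathcal U$ with $\Lambda(v_i-v_j)=\eta\Lambda w$. Then $v=(v_i-v_j-\eta w)/3$ has the required properties.
\end{proof}

\subsection{Optimality of the exponents}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We show that, for $k$ above an absolute constant and $n$ large, every $\Phi\circ\Lambda$ with $M\le n^{k/3}$ has error $\gtrsim k^{-1/\gamma}$. The theorem follows on taking $k$ to be a small multiple of $\eps^{-\gamma}$.

The covariance of $V$ is
\[
\EE[V(x)V(y)]=e^{-\lambda^2(\Sigma(x,x)+\Sigma(y,y))/2}\sinh\big(\lambda^2\Sigma(x,y)\big).
\]
For $0<s\le t$, the law of large numbers gives $\Sigma(W_s,W_t)\to\chi(s)\chi(t)(s/t)^{k/2}$ in probability. So $\EE[V(W_s)V(W_t)]$ has a nonnegative limit, and
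\begin{equation}\label{eq:cov}
\lim_n\EE[V(W_s)V(W_t)]\ge e^{-1}\lambda^2(s/t)^{k/2},\qquad1/2\le s\le t .
\end{equation}

\emph{First row.} Let $\phi=1$ and $f=0$, so that $F(c)=\EE\exp\int_0^1c(W_t)\,dt$. Take
\[
\mu=\int_0^1\mathsf N_t\,dt,\qquad\abs v_*^2=\EE\Big(\int_0^1v(W_t)\,dt\Big)^2 .
\]
By \eqref{eq:cov} and bounded convergence, Proposition \ref{prop:kernel} applies with $\delta^2\gtrsim\lambda^2/k$. For the resulting $v$, the potentials $v$, $-v$ and $0$ have the same encoding. Since $2\cosh y-2\ge y^2$,
\[
F(v)+F(-v)-2F(0)\ge\abs v_*^2\gtrsim k^{-1-\theta}.
\]
The error is at least a quarter of the left side.

\emph{Second row.} Let $\nu_0=\mathsf N_1$, and let $\phi$ and $c$ vanish. Take
\[
\mu=\int_1^2\mathsf N_t\,dt,\qquad\abs v_*=\Big\lVert\int_0^1P_tv\,dt\Big\rVert_{L^2(\mathsf N_1)} .
\]
We have $\EE\norm V^2_{L^2(\mathsf N_1)}\le\lambda^2$. By \eqref{eq:cov},
\[
\lim_n\EE\Big\langle V,\int_0^1P_tV\,dt\Big\rangle_{L^2(\mathsf N_1)}\ge e^{-1}\lambda^2\int_1^2t^{-k/2}\,dt\gtrsim\lambda^2/k .
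\]
By the Cauchy--Schwarz inequality, Proposition \ref{prop:kernel} applies with $\delta\gtrsim\lambda/k$. The forcing terms $f=\pm v$ have the same encoding, so the error is at least $\abs v_*\gtrsim k^{-1-\theta/2}$.

\emph{Third row.} Write $\nu_0=\mathsf N_{t_0}$ with $t_0\in\{0,1\}$, and shift time to $[t_0,t_1]$, where $t_1=t_0+1$. Let $X^b$ be Brownian motion with drift $b$, started at time $t_0$ with law $\nu_0$. If $\abs b\le1$, its Girsanov density has second moment at most $e$. So we may take
\[
\mu=\mathsf N_{t_1},\qquad\abs v_*=\sup_{\norm b_m\le1}\abs{\EE v(X^b_{t_1})}.
\]

To bound $\abs V_*$ from below, use $b=b_\Xi$ when \eqref{eq:ball} holds and $b=0$ otherwise. Put $p(x)=\langle\Xi,x^{\otimes k}\rangle$. For $\abs x^2>n/2$,
\[
\Delta G(x)=-k(k+n-2)\abs x^{-2}G(x)+\abs x^{-k}\Delta p(x).
\]
The last term is a sum of $k(k-1)$ centred Gaussian variables, each of variance $n\abs x^{-4}=O(1/n)$. Let $t_*=3t_1/4$. Since $\abs{W_t}^2/n\to t$ uniformly in probability, this and \eqref{eq:grad} show that
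\[
\int_{t_*}^{t_1}\Big(\big|\Delta G+\tfrac ktG\big|+\big|\abs{\nabla G}^2-\tfrac kt\big|+\big|b\cdot\nabla G-\tfrac{\sqrt k}{3t}\big|\Big)(W_t)\,dt\longrightarrow0
\]
in probability. By the bound on the Girsanov density, the same holds with $X^b$ in place of $W$, under the joint law of $(\Xi,X^b)$.

Apply It\^o's formula to $(t/t_1)^{k/2}G(X^b_t)$ on $[t_*,t_1]$, and put $r=(3/4)^{k/2}$. The drift part converges in probability to $2(1-r)/(3\sqrt k)$, and the quadratic variation to $1-r^2$. By the central limit theorem for continuous martingales,
\[
G(X^b_{t_1})-rG(X^b_{t_*})\ \longrightarrow\ N\Big(\frac{2(1-r)}{3\sqrt k},\,1-r^2\Big)\quad\text{in law}.
\]
Also $\EE\abs{G(X^b_{t_*})}\le\sqrt e$. For $k$ above an absolute constant we obtain
\[
\liminf_n\EE\abs V_*\ge\liminf_n\EE V(X^b_{t_1})\ge e^{-1/2}\sin\frac{2\lambda(1-r)}{3\sqrt k}-\sqrt e\,\lambda r\gtrsim\frac\lambda{\sqrt k}.
\]
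Now apply Proposition \ref{prop:kernel} to the functionals $\phi\mapsto\Lambda(\phi,0,0,0)$. For every $b$, the inputs $(\pm v,0,0,b)$ have the same encoding, and their solutions have $\nu_0$-means $\pm\EE v(X^b_{t_1})$. So the error is at least $\abs v_*\gtrsim k^{-(1+\theta)/2}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Corollary \ref{cor:HJB}]
Take $v$ from the third row, with $m=0$. By comparison, the solution of $\partial_tu+\frac12\Delta u+\abs{\nabla u}=0$ dominates the solution of the linear equation with any drift $\abs b\le1$. For one of the data $\phi=\pm v$, its $\nu_0$-mean is therefore at least $\abs v_*\gtrsim k^{-1/2}$. The datum $\phi=0$ has the same encoding and gives $u=0$.
\end{proof}

\subsection{Sensors and diffusion matrices}
If $\abs g\le1$, then $\norm{g*\mathsf N_s}_m$ is bounded by a constant that depends on $m$ and $s$ but not on $n$. This follows by differentiating the Gaussian kernel in one direction. Part (i) below adapts the fooling functions of \cite{HNUW}.

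\begin{proof}[Proof of Theorem \ref{thm:curse}]
(i) Suppose there are at most $2^n$ sensors. Let $U$ be the union of the balls of radius $\sqrt n/8$ around them, and put $w=1_U*\mathsf N_{1/256}$. By Markov's inequality, $w\ge3/4$ at each sensor. Each ball has volume at most $(2\pi e/64)^{n/2}$, so for $t\ge1/2$
\[
\EE w(W_t)\le2^n(e/32)^{n/2}<3/5,\qquad\text{and hence}\qquad\mathbb P\big(w(W_t)\le2/3\big)\ge1/10 .
\]
Let $g\ge0$ be a fixed smooth function that equals one on $[0,2/3]$ and vanishes on $[3/4,1]$. For a constant $\eta_m>0$ independent of $n$, the potential $c=\eta_m\,g\circ w$ has $\norm c_m\le1$. It vanishes at every sensor, while
\[
F(c)-F(0)\ge\int_0^1\EE c(W_t)\,dt\ge\eta_m/20 .
\]

(ii) Write $x=(x',x_n)$ and $d=n-1$. For $z\in\{-1,1\}^d$, let $X^z$ be the $d$-dimensional Brownian motion with covariance matrix $a^z=\operatorname{diag}(1+z_i/2)$. For small $c_1$ and large $n$, a greedy choice gives a set $\mathcal C$ of $\lceil e^{c_1n}\rceil$ sign vectors, each with $\lfloor d/2\rfloor$ positive entries, any two of which differ in at least $d/4$ places. Partition $\R^d$ into sets $U_z$, $z\in\mathcal C$, according to which $z$ minimises $\sum_iz_i\cos x_i$.

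Let $t\in[1/4,1]$, and let $Y$ be the sum of $X^z_t$ and an independent standard Gaussian vector. Then $\EE\cos Y_i=e^{-(1+t+tz_i/2)/2}$. For $z'\in\mathcal C\setminus\{z\}$, half of the places where $z'$ and $z$ differ have $z_i=1$. So the mean of $\sum_i(z_i'-z_i)\cos Y_i$ is $\gtrsim d$. If $c_1$ is small enough, Hoeffding's inequality and a union bound give $\mathbb P(Y\in U_z)\to1$, uniformly in $t$ and $z$.

For $y\in\R^{\mathcal C}$ put $v_y=(\sum_zy_z1_{U_z})*\mathsf N_1$. If $M<\abs{\mathcal C}$, some $y\ne0$ satisfies $\Lambda\big(\operatorname{diag}(0,v_y(x'))\big)=0$. Normalise it so that $\norm y_\infty=y_z=1$ for some $z$. For large $n$,
\[
\int_0^1\EE v_y(X^z_t)\,dt\ge\frac34-\frac14-o(1)\ge\frac25 .
\]
For a constant $\eta_m>0$ independent of $n$, the matrix fields
\[
a=\operatorname{diag}(a^z,1),\qquad\widetilde a=\operatorname{diag}\big(a^z,\,1-\eta_mv_y(x')\big)
\]
are admissible, and they have the same encoding. Given the first $d$ coordinates of the diffusion, the last one is Gaussian. Thus $F(a)=e^{-1/2}$, whereas Jensen's inequality gives
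\[
F(\widetilde a)=e^{-1/2}\,\EE\exp\Big(\frac{\eta_m}2\int_0^1v_y(X^z_t)\,dt\Big)\ge e^{-1/2+\eta_m/5}.\qedhere
\]
\end{proof}

The last proof shows why the diffusion matrix behaves differently from the other inputs. A bounded potential or drift only reweights the paths of one reference process, so a single family of coefficients serves all inputs. A change of $a$ can send the process to any of exponentially many almost disjoint regions. An architecture of polynomial size for $a\mapsto u$ would therefore have to read $a$ nonlinearly, for instance by choosing its functionals adaptively. We do not know whether this suffices. It also remains open whether Assumption \ref{ass}(iv) can be dropped.

\begin{thebibliography}{99}

\bibitem[Babu\v ska and Miller(1984)]{BM}
Babu\v ska, I. and Miller, A. (1984), `The post-processing approach in the finite element method, Part 1', \emph{Internat. J. Numer. Methods Engrg.} \textbf{20}.

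\bibitem[Bakry et al.(2014)]{BGL}
Bakry, D., Gentil, I. and Ledoux, M. (2014), \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer.

\bibitem[Benth et al.(2023)]{FrechetNN}
Benth, F. E., Detering, N. and Galimberti, L. (2023), `Neural networks in Fr\'echet spaces', \emph{Ann. Math. Artif. Intell.} \textbf{91}.

\bibitem[Benth et al.(2024)]{BDG}
Benth, F. E., Detering, N. and Galimberti, L. (2024), `Structure-informed operator learning for parabolic partial differential equations', arXiv:2411.09511.

\bibitem[Cao et al.(2026)]{Cao}
Cao, S., Guo, R., Huang, D. Z. and Liu, N. (2026), `Operator Barron regularity for elliptic equations and application to neural operator approximation', arXiv:2610.37101.

\bibitem[Carl(1981)]{Carl}
Carl, B. (1981), `Entropy numbers, $s$-numbers, and eigenvalue problems', \emph{J. Funct. Anal.} \textbf{41}.

\bibitem[Chen and Chen(1995)]{ChenChen}
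Chen, T. and Chen, H. (1995), `Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems', \emph{IEEE Trans. Neural Netw.} \textbf{6}.

\bibitem[Crisanti and Sommers(1992)]{CS}
Crisanti, A. and Sommers, H.-J. (1992), `The spherical $p$-spin interaction spin glass model: the statics', \emph{Z. Phys. B} \textbf{87}.

\bibitem[Diaconis and Saloff-Coste(1996)]{DSC}
Diaconis, P. and Saloff-Coste, L. (1996), `Logarithmic Sobolev inequalities for finite Markov chains', \emph{Ann. Appl. Probab.} \textbf{6}.

\bibitem[Grohs et al.(2023)]{Grohs}
Grohs, P., Hornung, F., Jentzen, A. and von Wurstemberger, P. (2023), `A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations', \emph{Mem. Amer. Math. Soc.} \textbf{284}.

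\bibitem[Gross(1975)]{Gross}
Gross, L. (1975), `Logarithmic Sobolev inequalities', \emph{Amer. J. Math.} \textbf{97}.

\bibitem[Herrmann et al.(2024)]{HSZ}
Herrmann, L., Schwab, C. and Zech, J. (2024), `Neural and spectral operator surrogates: unified construction and expression rate bounds', arXiv:2207.04950.

\bibitem[Hinrichs et al.(2014)]{HNUW}
Hinrichs, A., Novak, E., Ullrich, M. and Wo\'zniakowski, H. (2014), `The curse of dimensionality for numerical integration of smooth functions', \emph{Math. Comp.} \textbf{83}.

\bibitem[Hsu et al.(2021)]{Hsu}
Hsu, D., Sanford, C., Servedio, R. and Vlatakis-Gkaragkounis, E. V. (2021), `On the approximation power of two-layer networks of random ReLUs', \emph{Proc. COLT}.

\bibitem[Jentzen et al.(2021)]{JSW}
Jentzen, A., Salimova, D. and Welti, T. (2021), `A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients', \emph{Commun. Math. Sci.} \textbf{19}.

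\bibitem[Klivans et al.(2008)]{KOS}
Klivans, A., O'Donnell, R. and Servedio, R. (2008), `Learning geometric concepts via Gaussian surface area', \emph{Proc. FOCS}.

\bibitem[Kwas and Li(2003)]{KwasLi}
Kwas, M. and Li, Y. (2003), `Worst case complexity of multivariate Feynman--Kac path integration', \emph{J. Complexity} \textbf{19}.

\bibitem[Lanthaler and Stuart(2023)]{LS}
Lanthaler, S. and Stuart, A. M. (2023), `The parametric complexity of operator learning', arXiv:2306.15924.

\bibitem[Li and Zhang(2026)]{LiZhang}
Li, Y. and Zhang, G. (2026), `Nearly optimal Kolmogorov widths under holomorphic mappings', arXiv:2608.05581.

\bibitem[Lin et al.(2017)]{LTR}
Lin, H. W., Tegmark, M. and Rolnick, D. (2017), `Why does deep and cheap learning work so well?', \emph{J. Stat. Phys.} \textbf{168}.

\bibitem[Lu et al.(2021)]{Lu}
Lu, L., Jin, P., Pang, G., Zhang, Z. and Karniadakis, G. E. (2021), `Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators', \emph{Nat. Mach. Intell.} \textbf{3}.

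\bibitem[Milman(2018)]{Milman}
Milman, E. (2018), `Spectral estimates, contractions and hypercontractivity', \emph{J. Spectr. Theory} \textbf{8}.

\bibitem[Plaskota et al.(2000)]{PWW}
Plaskota, L., Wasilkowski, G. W. and Wo\'zniakowski, H. (2000), `A new algorithm and worst case complexity for Feynman--Kac path integration', \emph{J. Comput. Phys.} \textbf{164}.

\bibitem[Shukla and Karniadakis(2026)]{Shukla}
Shukla, K. and Karniadakis, G. E. (2026), `Fixed and adaptive topological DeepONets: functional measurements on Hausdorff locally convex spaces', arXiv:2608.06428.

\bibitem[Wang(2014)]{Wang}
Wang, F.-Y. (2014), \emph{Analysis for Diffusion Processes on Riemannian Manifolds}, World Scientific.

\end{thebibliography}

\end{document}
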